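# CONTROL PARAMETERIZATION WITH A REGULAR FIRST-ORDER STATE CONSTRAINT: SHARP ORDERS FOR VARIABLE AND UNIFORM KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control parameterization replaces the control in an optimal control problem by a step function with $p$ pieces. We determine how fast the resulting cost converges when one pure state constraint must hold at all times. The system is smooth and control-affine, the terminal state is free, the control set is compact and convex, and the running cost is convex in the control. Along an optimal trajectory, the constraint satisfies inward-pointing, first-order regularity and endpoint conditions. No coercivity is assumed, the optimal control need only be measurable, and there may be infinitely many junctions. We prove that the error is $O(p^{-2})$ when the knots are optimized and $O(p^{-10/7})$ when they are equally spaced. Neither exponent can be increased in this class.

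*Key words and phrases.* Control parameterization, state constraint, variable switching times, convergence rate.

## 1. Introduction

Control parameterization turns an optimal control problem into a finite-dimensional one by restricting the control to step functions. The knots may be prescribed, as in [14], or optimized together with the control values, usually through a time-scaling transformation [10]. Optimizing them makes the approximate problem harder, so one would like to know how much accuracy it buys.

For pure state constraints, convergence of the approximate costs is proved in [14]. Loxton, Lin, Rehbock and Teo [11] established it for mixed constraints, variable knots and controls of bounded variation. They identify the accuracy of the suboptimal control as the main issue, but their theorem gives no rate.

Rates are known under further structure. Dontchev and Hager [8] and Bonnans and Festa [4] analyze Euler discretizations of state-constrained problems under second-order sufficient conditions. For variable knots without state constraints, Colombo, Ibeas and Balaguer [7], following Bini and Buttazzo [3], find the $p^{-2}$ asymptotics near a smooth coercive minimizer of a bilinear problem. Veliov [15] obtains estimates of higher than first order for reachable sets without state constraints. The convergence theory of Bourdin and Trélat [5] leaves running state constraints open. Higher orders on movable meshes have been observed numerically [12].

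This paper finds the exact worst-case orders for control-affine problems with one regular first-order state constraint. Under the hypotheses of Section 2,

- optimized knots give order $2$ (Theorem 5.1);
- equally spaced knots give order $10/7$ (Theorem 5.2);
- neither order can be improved, and one fixed smooth problem has error at least $c\,p^{-10/7}(\log p)^{-2}$ on equally spaced knots (Theorem 5.4).

The problem may be nonconvex in the state. The optimal control may be singular, chattering or of infinite variation, and the approximating controls satisfy the constraint exactly.

Averaging a rough control over an interval changes the cost by a signed area. Optimality bounds the sum of these areas on each excursion away from the constraint. The difficulty is that there may be infinitely many excursions. Our main estimate, Lemma 4.5, controls all areas in an excursion by one weight and shows that these weights are summable in a strong sense.

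Several ingredients are classical. The symplectic form of the second variation with respect to durations comes from Agrachev and Gamkrelidze [1]. The determinant argument in Lemma 4.1 is modelled on the Maslov index [2]. We also use the cyclic shift idea of Dvoretzky and Motzkin [9] and an inward-pointing correction in the spirit of Soner [13].

## 2. Problem Formulation

The state $x(t)\in\mathbb R^n$ is governed by
$$\dot x=f(t,x,u):=f_0(t,x)+B(t,x)u,\qquad x(0)=x^0,\qquad t\in[0,T].$$
Controls are measurable functions with values in a compact convex set $U\subset\mathbb R^{n_u}$. A control is *feasible* if
$$h(t,x(t))\ge0,\qquad t\in[0,T],$$
where $h$ is scalar.

**Problem P.** *Among feasible controls, minimize*
$$J(u):=\Phi(x(T))+\int_0^T\mathcal L(t,x(t),u(t))\,dt.$$

The functions $f,h,\Phi,\mathcal L$ are $C^\infty$, $f$ has at most linear growth in $x$, and $\mathcal L$ is convex in $u\in U$. We suppose that a feasible control exists. Filippov's existence theorem then provides an optimal control $u^*$, with state $x^*$ and cost $V$. Put
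$$z(t):=h(t,x^*(t)),\qquad \mathcal C:=\{t:z(t)=0\},\qquad h'(t,x,u):=h_t+h_xf(t,x,u).$$
Points of $\mathcal C$ are called *contacts*. The following conditions are required of one optimal control.

**Assumption 1.** For each $t\in\mathcal C$, some $v\in U$ satisfies $h'(t,x^*(t),v)>0$.

**Assumption 2.** There is $\delta>0$ with the following property. For almost every $t$ with $z(t)\le\delta$ and $|\dot z(t)|\le\delta$, there is a curve $v_t:[-\delta,\delta]\to U$, depending measurably on $t$, such that
$$v_t(0)=u^*(t),\qquad \|v_t\|_{C^4}\le1/\delta,\qquad |(h_xB)(t,x^*(t))\,v_t'(0)|\ge\delta .$$

**Assumption 3.** The time $0$ is not a contact, and $T$ is not an isolated contact.

Assumption 2 says that a nearly tangential control can be varied smoothly in both directions across the constraint. When $U$ is described by smooth inequalities, it follows from the usual uniform linear independence of $h'_u$ and the gradients of the nearly active control constraints. If $U$ is an interval, Assumptions 1 and 2 hold whenever its endpoints give $h'$ strictly opposite signs at every contact.

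Below, $C$ and $c$ denote positive constants that may depend on the problem and on $u^*$, but not on the discretization.

## 3. Control Parameterization

**Problem $\mathrm P_p$.** *Minimize $J$ over knots $0=t_0\le\dots\le t_p=T$ and feasible controls that are constant on each $[t_{k-1},t_k)$.*

Let $V_p$ be its optimal value, and let $V_p^{\rm unif}$ be the value when $t_k=kT/p$ is imposed. Then $V\le V_p\le V_p^{\rm unif}$.

Mixed constraints must be excluded if the order is to exceed one. For example, minimizing $\int_0^1u\,dt$ subject to $u(t)\ge t$ gives $V_p-V=1/(2p)$.

The next lemma reduces our task to constructing piecewise Lipschitz controls.

**Lemma 3.1.** *For each $C_1$ there are $C,\tau_0>0$ with the following property. Take a partition of mesh at most $\tau\le\tau_0$ and a feasible control $u$ whose state satisfies $\|x-x^*\|_\infty\le\tau_0$. Suppose that $u$ is $C_1$-Lipschitz on every cell, with at most $C_1$ exceptions. Then some feasible control that is constant on the cells has cost at most $J(u)+C\tau^2$.*

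*Proof.* Let $\bar u$ be the cellwise average of $u$, with state $\bar x$. The integral of $B(t,x)(u-\bar u)$ is $O(|I|^3)$ over an ordinary cell $I$. It is $O(\tau^2)$ over part of an ordinary cell or over a whole exceptional cell. Hence $\bar x-x=O(\tau^2)$ at all knots and on all ordinary cells.

On each cell, $\bar z:=h(\cdot,\bar x)$ has bounded second derivative. Its values at the knots therefore give $\bar z\ge-C\tau^2$ everywhere. On exceptional cells, $\bar x-x=O(\tau)$. Convexity gives
$$\mathcal L(t,x,\bar u)-\mathcal L(t,x,u)\le\mathcal L_u(t,x,\bar u)(\bar u-u),$$
and the same cancellation yields $J(\bar u)\le J(u)+C\tau^2$.

By Assumption 1 and compactness, there are a fixed $\delta_1\in(0,z(0))$ and a cellwise constant control $v$ with $h'(t,\bar x,v)\ge\delta_1$ wherever $\bar z\le\delta_1$. Set $\theta(t)=K_1\tau^2e^{Kt}$, and let $\bar\theta$ be its value at the left end of each cell. Define $\hat u=\bar u+\bar\theta(v-\bar u)$, with state $\hat x$ and constraint value $\hat z$.

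Gronwall's inequality gives $|\hat x-\bar x|\le C\theta/K$. For large $K$ and small $\tau$, it follows that
$$\dot{\hat z}\ge(1-\theta)\dot{\bar z}+\tfrac12\delta_1\theta\qquad\text{wherever }\bar z\le\delta_1 .$$
Suppose $\hat z(t)<0$, and let $a<t$ be the last time with $\bar z(a)=\delta_1$. Then $t-a\ge c$. Integration by parts gives
$$\hat z(t)\ge-\frac{C\theta(a)}K-C\tau^2+\frac{\delta_1}{2K}\bigl(\theta(t)-\theta(a)\bigr).$$
Since $\theta(a)\le e^{-cK}\theta(t)$, the right side is positive if first $K$ and then $K_1$ are chosen large. This is a contradiction. Thus $\hat u$ is feasible, and $J(\hat u)=J(\bar u)+O(\tau^2)$. □

## 4. Preliminary Results

We begin with a matrix inequality whose constant does not depend on the size of the matrix.

**Lemma 4.1.** *Let $\sigma$ be an antisymmetric bilinear form of norm at most $1$ on $\mathbb R^N$. Let $|X_i|\le1$ and $g_i\le\frac12$ for $i=1,\dots,k$. Suppose that*
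$$\sum_{i<j}c_ic_j\sigma(X_i,X_j)-2\sum_ig_ic_i^2\ge0$$
*on a subspace of $\mathbb R^k$ of codimension at most $N'$. Then $\sum_ig_i^+\le2(N+N')$.*

*Proof.* Deleting indices, we may assume that all $g_i>0$. Let $K$ be symmetric, with $K_{ij}=\sigma(X_i,X_j)$ for $i<j$ and $K_{ii}=-2g_i$. It is positive definite on the given subspace. Let $\Gamma$ be the Gram matrix of the $X_i$, and put $M_\epsilon=K+\mathrm i(\Gamma+\epsilon I)$ for $\epsilon>0$.

Consider any complex symmetric matrix $M$ with positive definite imaginary part. Its leading blocks $M_j$ are invertible. The pivot $\zeta_j=\det M_j/\det M_{j-1}$ satisfies $M_jc=\zeta_je_j$ for some $c\in\mathbb C^j$ with $c_j=1$. Thus $\zeta_j=c^*M_jc$ lies in the upper half-plane. Define $\Theta(M)=\sum_j\arg\zeta_j$, with arguments in $(0,\pi)$.

These matrices form a convex set, on which $\Theta$ is a continuous argument of the determinant. For real invertible $R$, the difference $\Theta(R^\top MR)-\Theta(M)$ is continuous and lies in $2\pi\mathbb Z$. It vanishes for purely imaginary $M$, so it vanishes identically.

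Choose $R$ so that its first $(k-N-N')^+$ columns are $K$-orthonormal and belong to $\ker\Gamma$. The corresponding pivots of $R^\top M_\epsilon R$ tend to $1$. Consequently,
$$\limsup_{\epsilon\to0}\Theta(M_\epsilon)\le\pi(N+N').$$

For the $j$th pivot of $M_\epsilon$ itself, put $Y=\sum_{i\le j}c_iX_i$. Then $\operatorname{Im}\zeta_j\ge|Y|^2$, and the last row of $M_jc=\zeta_je_j$ reads
$$\zeta_j=-2g_j+\sigma(Y,X_j)+\mathrm i\,Y\cdot X_j+\mathrm i\epsilon .$$
Hence
$$\operatorname{Re}\zeta_j\le2\sqrt{\operatorname{Im}\zeta_j}-2g_j\le\frac{\operatorname{Im}\zeta_j}{2g_j}.$$
Therefore $\arg\zeta_j\ge\arctan(2g_j)\ge\pi g_j/2$, and summation gives the claim. □

Next we include time and accumulated cost in the state. Write $y=(t,x,x_{n+1})$ and $\Psi(y)=\Phi(x)+x_{n+1}$, and let $y^*$ be the optimal extended trajectory.

**Lemma 4.2.** *On balls of a fixed radius about $y^*(s)$ there are vector fields*
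$$F_s(y)=m_s(y)\bigl(1,f(t,x,k_s(y)),\mathcal L(t,x,k_s(y))\bigr),\qquad k_s(y)\in U,$$
*with the following properties. The functions $m_s>0$ and $k_s$ are measurable in $s$ and uniformly bounded in $C^3$. At $y^*(s)$ they equal $1$ and $u^*(s)$. For almost every $s$ with $z(s)\le\delta$,*
$$\nabla h(y)\cdot F_s(y)=\dot z(s)\quad\text{throughout the ball}.\tag{1}$$

*Proof.* If $z(s)>\delta$, take $m_s=1$ and $k_s=u^*(s)$. If $z(s)\le\delta<|\dot z(s)|$, take $k_s=u^*(s)$ and $m_s=\dot z(s)/h'(t,x,u^*(s))$. In the remaining case, take $m_s=1$ and solve $h'(t,x,k_s)=\dot z(s)$ along the curve $v_s$. Assumption 2 makes the implicit function theorem uniform in $s$. □

**Marked points and excursions.** Decrease $\delta$ so that $z(0)>\delta$. Only finitely many components of $\{z<\delta\}$ contain contacts; number them $l=1,\dots,q$ in order. In the $l$th component, choose $A_l=[a_l,b_l]$ before the first contact, with $z(a_l)\ne z(b_l)$. Let $K_l$ be the closed interval from $b_l$ to the right end of the component. Outside the $K_l$, the function $z$ has a positive lower bound.

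Choose also a short interval $A_{q+1}$ ending at $T$ and lying after the other $A_l$. If $z(T)>0$, let it contain no contact. If $z(T)=0$, let it lie in $K_q$ and begin at a contact, as Assumption 3 allows.

*Mark* the times $0$ and $T$, the endpoints of all $A_l$ and $K_l$, and the first and last contact in each $K_l$. These points cut $[0,T]$ into finitely many *segments*. A *contact segment* is one whose two endpoints are contacts. The other segments have no interior contacts.

An *excursion* is the closure of a component of what remains of $[0,T]$ after contacts and marked points are removed. All but finitely many excursions lie in contact segments.

**Matching conditions.** For a curve $y$ near $y^*$, define
$$G_l(y)=h(y(b_l))-z(b_l)\quad(l\le q),\qquad G_{q+1}(y)=t(T)-T,$$
where $t(s)$ is the first component of $y(s)$. Identify $\beta\in\mathbb R^{q+1}$ with the function $\sum_l\beta_l1_{A_l}$. All extended trajectories start at $y^*(0)$.

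For $\dot y=(1+\beta)F_s(y)$, the Jacobian $D=\partial G/\partial\beta$ at $0$ is triangular. Its diagonal entries are $z(b_l)-z(a_l)$ and $|A_{q+1}|+O(|A_{q+1}|^2)$, so it is invertible. We can therefore choose $\nu$ such that
$$\Lambda(y):=\Psi(y(T))+\nu\cdot G(y)$$
is stationary in $\beta$ at $0$.

**A feasibility test.** Let $E_s$ be a nonnegative combination, of total weight near $1$, of fields $F_r$ with $r$ near $s$ in the same segment. Define $\tilde z(0)=z(0)$, and let $\dot{\tilde z}(s)$ be the same combination of the numbers $\dot z(r)$. Suppose that $\tilde z\ge0$ and that $\tilde z=z$ at marked points. Suppose also that $\beta$ is small and that the solution of
$$\dot y=(1+\beta(s))E_s(y)\tag{2}$$
is uniformly close to $y^*$, with $G(y)=0$.

By (1), $h(y)=\tilde z$ on each $K_l\setminus A_{q+1}$. If $z(T)=0$, then $h(y)=(1+\beta_{q+1})\tilde z$ on $A_{q+1}$. At all other times $z$ is bounded away from zero. Thus $h(y)\ge0$.

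Now use $t(s)$ as time. As control, take the average of the $k_r(y)$, with their weights in $E_s$ multiplied by $m_r(y)$. Since $f$ is affine and $\mathcal L$ is convex in $u$, this control is feasible and has cost at most $\Lambda(y)$. In particular, $\Lambda(y)\ge V$. The control is uniformly Lipschitz on intervals where $E_s$ and $\beta$ do not depend on $s$.

**The second variation.** Let $M(s)$ be the fundamental matrix of $DF_s(y^*(s))$. Let the row vector $\lambda(s)$ be the derivative of $\Lambda$ with respect to a displacement of the state at time $s$. Both are Lipschitz within each segment. Put $\alpha(s)=M(s)^{-1}F_s(y^*(s))$.

For $\dot y=(1+c(s))F_s(y)$, the first variation of the state is $\xi(s)=M(s)\int_0^sc\alpha$. The Hessian of $\Lambda$ is
$$Q(c)=\int_0^T\bigl(2c\lambda DF_s\xi+\lambda D^2F_s(\xi,\xi)\bigr)ds+\text{quadratic forms in $\xi$ at marked points}.$$
By Fubini's theorem,
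$$Q(c)=2\iint_{r<s}c(r)c(s)\,\alpha(r)\cdot\pi(s)\,dr\,ds,\qquad \pi^\top=\lambda DF_sM+\alpha^\top P,$$
where $P(s)$ is symmetric and Lipschitz within each segment. Define
$$X=(\alpha,\pi),\qquad\sigma\bigl((\alpha,\pi),(\alpha',\pi')\bigr)=\alpha\cdot\pi'-\alpha'\cdot\pi,$$
$$g(c)=-\frac12\iint_{r<s}c(r)c(s)\,\sigma(X(r),X(s))\,dr\,ds,\qquad g(I)=g(1_I).$$
The function $X$ is bounded, and $Q(c)=-2g(c)$ whenever $\int cX=0$. With the convention $[F,E]=DE\,F-DF\,E$, symmetry of $P$ gives
$$\sigma(X(r),X(r'))=\lambda(s)[F_r,F_{r'}](y^*(s))+O(|r-s|+|r'-s|)\tag{3}$$
for nearby $r,r',s$ in one segment.

**Lemma 4.3.** *Let $c$ be bounded with $\int cX=0$. Then $g(c)\le0$ in each of the following cases:*

(a) *$c$ has compact support inside one excursion, and $\int c\dot z=0$;*

(b) *$c$ is supported in one contact segment and is constant on each excursion.*

*Proof.* Take $E_s=(1+\epsilon c(s))F_s$ in (2). The implicit function theorem gives $\beta(\epsilon)$ with $G=0$. Since $\xi$ vanishes at marked points, $\beta=O(\epsilon^2)$.

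In case (a), $\tilde z-z$ is $O(\epsilon)$ and is supported in a compact set where $z>0$. In case (b), $\tilde z=(1+\epsilon c)z$, because $\dot z=0$ almost everywhere on $\mathcal C$. The feasibility test therefore applies for small $\epsilon$ of either sign. As $\Lambda$ is stationary in $\beta$, optimality gives $Q(c)\ge0$. □

If $c_1,\dots,c_k$ are supported in successive nonoverlapping intervals, then
$$-2g\Bigl(\sum_i\theta_ic_i\Bigr)=\sum_{i<j}\theta_i\theta_j\,\sigma\Bigl(\int c_iX,\int c_jX\Bigr)-2\sum_i\theta_i^2g(c_i).\tag{4}$$
When all $c_i$ are nonzero and of type (b), we can normalize them and apply Lemmas 4.1 and 4.3 in each segment. This gives
$$\sum_i\frac{g(c_i)^+}{\|c_i\|_1^2}\le C.\tag{5}$$

**Rearrangements.** We also need variations that change the order in which the fields are used. Write $\iota_s=1_{[0,s]}$. A *rearrangement* is a family of measurable functions $\mu_s:[0,T]\to[0,1]$, nondecreasing in $s$, such that $\int\mu_s=s$ and $\mu_s=\iota_s$ at marked $s$. The number $\mu_s(r)$ is the fraction of $F_r$ used by time $s$. Set
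$$Y_\mu(s)=\int\mu_sX,\qquad z_\mu(s)=z(0)+\int\mu_s\dot z,\qquad \mathcal A(\mu)=\frac12\int_0^T\sigma(Y_\mu,\dot Y_\mu)\,ds .$$
We call $\mu$ *admissible* if $z_\mu\ge0$. It has *range* $R$ and *size* $\Delta\le2R$ if
$$\mu_s(r)=\iota_s(r)\quad\text{for }|r-s|>R,\qquad\|\mu_s-\iota_s\|_1\le\Delta .$$
It is *simple* if, on each cell of some finite partition, it is affine in $s$ or equal to $\iota$.

Let $\mathcal P$ be a partition of mesh $\tau$ containing the marked points. Linear interpolation in $s$ gives a simple rearrangement $\mu^{\mathcal P}$. This preserves admissibility and increases range and size by at most $\tau$. Moreover,
$$\mathcal A(\mu^{\mathcal P})=\mathcal A(\mu)+\sum_{I\in\mathcal P}g_\mu(I),\tag{6}$$
where $g_\mu$ is defined like $g$, with $\dot Y_\mu$ in place of $X$.

**Lemma 4.4.** *Let $\mu$ be simple, with sufficiently small range $R$ and size $\Delta$. Let $S$ be the measure of $\{s:\mu_s\ne\iota_s\}$. In (2), take $E_s=\int\partial_s\mu_s(r)F_r\,dr$ on affine cells and $E_s=F_s$ on the others. For small $\beta$, we have $\|y-y^*\|_\infty\le C(\Delta+|\beta|)$ and*
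$$G(y)=D\beta+O(S\Delta+|\beta|^2),\tag{7}$$
$$\Lambda(y)=V+\mathcal A(\mu)-\mathcal A(\iota)+O(SR\Delta+|\beta|^2).\tag{8}$$

*Proof.* The field $W_s=\int(\mu_s-\iota_s)(r)F_r\,dr$ has $C^2$ norm $O(\Delta)$ near $y^*(s)$. It vanishes at marked points and satisfies $\partial_sW_s=E_s-F_s$. Thus $\hat y=y-(1+\beta)W_s(y)$ is continuous, equals $y$ at marked points, and solves
$$\dot{\hat y}=(1+\beta)F_s(y)-(1+\beta)^2DW_s(y)E_s(y).$$
Gronwall's inequality gives the bound on $y-y^*$. Expanding the right side,
$$\dot{\hat y}=(1+\beta)F_s(\hat y)+(DF_sW_s-DW_sE_s)(y^*(s))+O(\Delta^2+\Delta|\beta|).$$
The last two terms vanish where $\mu_s=\iota_s$. Linearizing in $\beta$ and in this forcing proves (7) and gives
$$\Lambda(y)=V+\int\lambda(DF_sW_s-DW_sE_s)\,ds+O(S\Delta^2+|\beta|^2).$$
Along $y^*$, the derivative of $\lambda DW_sW_s$ is
$$\lambda\bigl(D(E_s-F_s)W_s+DW_s(E_s-F_s)\bigr)+O(\Delta^2),$$
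and its integral is zero. Adding half of it turns the preceding integrand into $\frac12\lambda[W_s,E_s+F_s]$. By (3), this equals
$$\tfrac12\sigma(Y_\mu-Y_\iota,\dot Y_\mu+\dot Y_\iota)+O(R\Delta).$$
These errors also vanish where $\mu_s=\iota_s$. The main term integrates to $\mathcal A(\mu)-\mathcal A(\iota)$, which proves (8). □

By (7), the map $\beta\mapsto\beta-D^{-1}G$ preserves a ball of radius $CS\Delta$. Brouwer's theorem gives a point of this ball with $G=0$. If $\mu$ is admissible, the feasibility test then yields a feasible control with
$$V\le J(u)\le V+\mathcal A(\mu)-\mathcal A(\iota)+CSR\Delta.\tag{9}$$
In particular, suppose that an admissible $\mu$ differs from $\iota$ only within a sufficiently short excursion $e$. Then
$$\mathcal A(\mu)-\mathcal A(\iota)\ge-C|e|^2\Delta.\tag{10}$$
Here $\mu$ need not be simple, since we can interpolate on $e$ and let the mesh tend to zero in (6).

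The next lemma is the central estimate.

**Lemma 4.5.** *For each excursion $e$, put $w_e=g(e)^++|e|^3$. There are probability densities $\rho_e$ on the excursions and a constant $C$, independent of $e$, such that:*

(a) *$g(e)\ge-C|e|^3$ and $\sum_ew_e/|e|^2\le C$;*

(b) *$|\sigma(X(r),X(s))|\le Cw_e\rho_e(r)\rho_e(s)$ for almost all $r,s\in e$;*

(c) *every finite family of nonoverlapping intervals $I_i\subset e$ satisfies*
$$\sum_ig(I_i)^+\le C\min\Bigl\{\max_i|I_i|^2,\;w_e\max_i\Bigl(\int_{I_i}\rho_e\Bigr)^2\Bigr\}.$$

*Proof.* The summability in (a) follows from (5) with $c_i=1_{e_i}$.

For the first bound in (c), estimate directly the at most two intervals touching the ends of $e$. Linear combinations of the remaining indicators satisfy Lemma 4.3(a) on a subspace of bounded codimension. Now use (4) and Lemma 4.1.

Finitely many excursions can be handled by taking $\rho_e=1/|e|$ and increasing $C$. So let $e=[a,b]$ be short, with $z(a)=z(b)=0$. Write $Y(t)=\int_a^tX$ and $X_e=Y(b)$.

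*Step 1: moving a small fraction of the control.* Take $t\in(a,b)$ and a measurable set $O$ with compact closure in $(a,b)$. Remove a fraction $\epsilon$ of the fields indexed by $O$, and run their average at time $t$. Explicitly, follow $(1-\epsilon1_O)\iota_r$ until $r=t$, add $\epsilon1_O$ linearly, and continue increasing $r$. Parameterize this family by its integral.

For small $\epsilon$, this rearrangement is admissible and has size at most $2\epsilon|e|$. It changes $\mathcal A$ by
$$\epsilon\int_OD_t(r)\,dr+O(\epsilon^2),\qquad D_t(r):=\sigma(Y(t)-Y(r),X(r)).$$
By (10), $\int_OD_t\ge-C|e|^3$. By continuity, this holds for all measurable $O\subset e$ and all $t\in e$.

Since $\int_eD_a=\int_eD_b=2g(e)$, we obtain the rest of (a) and the bound $\|D_a\|_1+\|D_b\|_1\le Cw_e$. Subtracting $D_a$ from $D_b$ gives
$$\int_e|\sigma(X_e,X(r))|\,dr\le Cw_e.\tag{11}$$

*Step 2: reordering the whole excursion.* Partition $e$ into measurable sets $O_1,O_2,O_3$, and put $\sigma_{ij}=\sigma(\int_{O_i}X,\int_{O_j}X)$. By (11), the numbers $\sigma_{12},\sigma_{23},\sigma_{31}$ agree up to $O(w_e)$.

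The increments $\int_{O_i}\dot z$ sum to zero. Starting just after a least partial sum gives a cyclic shift whose partial sums are all nonnegative. Running the three averaged fields in that order is therefore admissible.

For the order $(1,2,3)$, the change in $\mathcal A$ is $g(e)+\frac12(\sigma_{12}+\sigma_{13}+\sigma_{23})$. Thus, for each cyclic shift, it is $\frac12\sigma_{12}+O(w_e)$. Inequality (10) gives $\sigma_{12}\ge-Cw_e$. Exchanging $O_1$ and $O_2$ gives $|\sigma_{12}|\le Cw_e$.

This holds for any two disjoint sets. Splitting off intersections extends it to arbitrary sets. By bilinearity,
$$|\sigma(\xi,\xi')|\le Cw_e\quad\text{for }\xi,\xi'\in\mathcal Z:=\Bigl\{\int_e\varphi X:\ |\varphi|\le1\Bigr\}.$$

*Step 3: choosing coordinates.* The set $\mathcal Z$ is the unit ball of a norm on its span, whose dimension $N$ is at most $2(n+2)$. Auerbach's lemma provides a basis of vectors in $\mathcal Z$ whose coordinate functionals have maximum $1$ on $\mathcal Z$. In these coordinates, $\int_e|X^i|=1$ for each $i$, and $\sigma$ has norm at most $Cw_e$.

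Put $\rho_e=N^{-1}\sum_i|X^i|$. Then (b) holds, and $\int_IX$ has coordinate norm at most $N\int_I\rho_e$. Repeating the proof of the first bound in (c) in these coordinates gives the second. □

## 5. Main Convergence Results

We treat variable knots first.

**Theorem 5.1.** *In the setting of Section 2, under Assumptions 1–3, Problem $\mathrm P_p$ is feasible for all large $p$, and*
$$0\le V_p-V\le Cp^{-2}.$$

*Proof.* Fix a small $\tau>0$. Select all marked points. For each multiple of $\tau$ in $[0,T]$, also select the nearest contact or marked point on either side, allowing the point itself. This produces $O(1/\tau)$ intervals.

Each interval is either an excursion, or lies in a contact segment, has contacts as endpoints and has length at most $\tau$. By (5), intervals of the second kind contribute at most $C\tau^2$ to $\sum g(I)$.

For each selected excursion, let $k_e=\lceil w_e^{1/3}/\tau\rceil$. Divide it into $k_e$ intervals of equal $\rho_e$-mass and into $k_e$ intervals of equal length, and take the common refinement. Hölder's inequality and Lemma 4.5(a) give
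$$\sum_ew_e^{1/3}\le\Bigl(\sum_e\frac{w_e}{|e|^2}\Bigr)^{1/3}\Bigl(\sum_e|e|\Bigr)^{2/3}\le C.$$
The resulting partition $\mathcal P$ thus has at most $C/\tau$ cells. Its mesh is at most $\tau$, because $w_e\ge|e|^3$. By Lemma 4.5(c),
$$\sum_{I\in\mathcal P}g(I)\le C\tau^2+C\sum_e\frac{w_e}{k_e^2}\le C\tau^2.$$

The rearrangement $\iota^{\mathcal P}$ is admissible, with range and size at most $\tau$. By (6) and (9), it yields a feasible control of cost at most $V+C\tau^2$. This control is uniformly Lipschitz on each of at most $C/\tau$ time intervals of length at most $2\tau$. Apply Lemma 3.1, and take $\tau$ to be a sufficiently large constant multiple of $1/p$. □

A uniform grid cannot concentrate knots where $\rho_e$ is large. We compensate by slowing the trajectory in those places.

**Theorem 5.2.** *In the setting of Section 2, under Assumptions 1–3, the problem with equally spaced knots is feasible for all large $p$, and*
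$$0\le V_p^{\rm unif}-V\le Cp^{-10/7}.$$

*Proof.* Put $\tau=2T/p$ and $R_0=\tau^{4/7}$. Call an excursion *short* if $|e|\le R_0$, and *long* otherwise. For large $p$, all short excursions lie in contact segments.

*Step 1: slowing the short excursions.* For a short $e=[a,b]$, let
$$\eta=\eta_e=\min\{1,4(\tau/|e|)^{2/3}\}.$$
On $e$, let $\mu_s$ run through the functions $(1-\eta)1_{[a,r]}+\eta\theta$, parameterized by their integrals, in three stages:

1. $r=a$, while $\theta$ increases from $0$ to $\frac14$;
2. $r$ increases from $a$ to $b$, while $\theta=\frac14+\frac12\int_a^r\rho_e$;
3. $r=b$, while $\theta$ increases from $\frac34$ to $1$.

Elsewhere let $\mu=\iota$. Since $z_\mu=(1-\eta)z(r)$ on $e$, the rearrangement is admissible. Its range is at most $R_0$, and its size is at most $\sup_e2\eta_e|e|\le8\tau^{6/7}$.

If $\eta=1$, then $\dot Y_\mu=|e|^{-1}\int_eX$ throughout $e$. If $\eta<1$, the same identity holds within distance $\tau$ of each endpoint, since the first and last stages last $\eta|e|/4\ge\tau$.

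An interval $I\subset e$ corresponds to an interval $I'$ of values of $r$ and an increment $\theta_I$ of $\theta$. We have $\int_{I'}\rho_e\le2\theta_I$ and $\theta_I\le|I|/(\eta|e|)$. By Lemma 4.5(b),
$$g_\mu(I)=(1-\eta)^2g(I')+O(\eta w_e\theta_I^2).\tag{12}$$
Taking $I=e$ and summing over short excursions gives
$$\mathcal A(\mu)-\mathcal A(\iota)=\sum_e\bigl(g(e)-g_\mu(e)\bigr)\le C\sum_e\eta_ew_e\le C\tau^{2/3}R_0^{4/3}=C\tau^{10/7}.\tag{13}$$

*Step 2: interpolation.* Let $\mathcal P$ be any partition of mesh at most $\tau$ containing the marked points. We divide its cells into three groups.

First take the cells meeting the interior of a long excursion. By Lemma 4.5(c), with a direct estimate for the two end cells, each long excursion contributes at most $C\tau^2$ to $\sum g_\mu(I)^+$. The total is at most $C\tau^2/R_0=C\tau^{10/7}$.

Next take the cells contained in a short excursion $e$. They contribute zero if $\eta=1$. Otherwise $\theta_I^2\le\eta$, so (12) and Lemma 4.5(c) bound their contribution by $C\eta w_e$. These bounds sum as in (13).

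Each remaining cell $I$ has an interior contact. Define $c_I=|I\cap e|/|e|$ on each excursion $e$, and $c_I=1_I$ on $\mathcal C$. This function is of type (b) in Lemma 4.3, and $\|c_I\|_1=|I|$. On $I\cap e$, the velocity $\dot Y_\mu$ is the average of $X$ over $e$. Hence
$$g_\mu(I)=g(c_I)-\sum_e\frac{|I\cap e|^2}{|e|^2}g(e)\le g(c_I)+C\sum_e|I\cap e|^2|e|.$$
Each excursion overlaps at most two such cells, so the last terms sum to $O(\tau^2)$. Number these cells in order. The odd-numbered $c_I$ have nonoverlapping supports, as do the even-numbered ones. Thus (5) gives $\sum g(c_I)\le C\tau^2$.

Together with (6) and (13), this proves
$$\mathcal A(\mu^{\mathcal P})-\mathcal A(\iota)\le C\tau^{10/7},\tag{14}$$
uniformly in $\mathcal P$. The range and size of $\mu^{\mathcal P}$ are $O(\tau^{4/7})$ and $O(\tau^{6/7})$, so their product is also $O(\tau^{10/7})$.

*Step 3: equal spacing in physical time.* The parameter $s$ in (2) differs slightly from physical time. Consider the compact convex set of pairs $(\ell,\beta)$ with
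$$\sum_{j=1}^p\ell_j=T,\qquad\frac T{2p}\le\ell_j\le\frac{2T}p,\qquad|\beta|\le C_2\tau^{6/7}.$$
Form the partition with cell lengths $\ell_j$, add the marked points, and solve (2) for $\mu^{\mathcal P}$. Over the $j$th original cell, physical time advances by $\bar m_j\ell_j$, where $\bar m_j=1+O(R_0)$. By (7), for large $C_2$ and $p$, the continuous map
$$(\ell,\beta)\longmapsto\Bigl(\Bigl(\frac{T\bar m_j^{-1}}{\sum_i\bar m_i^{-1}}\Bigr)_j,\ \beta-D^{-1}G(y)\Bigr)$$
preserves this set.

At a Brouwer fixed point, $G=0$ and all physical durations equal $T/p$. The feasibility test, (8) and (14) give a feasible control of cost at most $V+C\tau^{10/7}$. It is uniformly Lipschitz on each cell, except for the boundedly many cells split by marked points. Lemma 3.1 now applies. □

Theorem 5.1 also bounds the effect of the variation penalty used in [11]. Caponigro, Ghezzi, Piccoli and Trélat [6] obtain rates for such penalties without state constraints, under hypotheses on controllability and on the switching times.

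**Corollary 5.3.** *Under the hypotheses of Theorem 5.1, for small $\gamma>0$,*
$$0\le\inf_{u\ \mathrm{feasible}}\Bigl(J(u)+\gamma\bigvee_0^Tu\Bigr)-V\le C\gamma^{2/3}.$$

*Proof.* A control with $p$ pieces has total variation at most $Cp$. Take $p=\lceil\gamma^{-1/3}\rceil$. □

It remains to show that both exponents are sharp.

**Theorem 5.4.** *There is a problem satisfying all hypotheses of Section 2 for which $V_p-V=1/(12p^2)$. There is another for which*
$$V_p^{\rm unif}-V\ge c\,p^{-10/7}(\log p)^{-2}\quad\text{for all large }p.$$

*Proof.* For the first assertion, take $T=1$, $U=[0,1]$, $f=0$, $h=1$, $\Phi=0$ and $\mathcal L=(u-t)^2$. A cell of length $\ell$ has least cost $\ell^3/12$, and equal lengths are optimal.

The notation for the second example is local to this proof. Take $T=2$ and
$$\varepsilon(t)=\varepsilon_0e^{-1/(1-t)}\quad(t<1),\qquad\varepsilon(t)=0\quad(t\ge1).$$
The small constant $\varepsilon_0$ is fixed in Step 2, and constants up to that point do not depend on it. The controls are
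$$\alpha,m\in[0,1],\qquad\omega\in[-3,3],\qquad(d_0,d_1,d_2)\in\operatorname{conv}\bigl(\{0\}\cup\{(1,v,v^2):0\le v\le1\}\bigr).$$
The system and constraint are
$$\dot y=2\alpha-1,\qquad\dot z=m-d_0+\omega,\qquad z\ge0,\qquad(y,z)(0)=(0,\varepsilon(0)^3).$$
The terminal cost is $z^2$, and
$$\mathcal L=\alpha(y^2-\varepsilon z)+4(1-\alpha)z+\bigl(2zd_0-zd_1+\tfrac12\varepsilon^3d_2\bigr)+\omega^2+3z^2.$$
Assumption 1 is immediate. Assumption 2 holds by varying $\omega$, since $|\dot z|\le1$ implies $|\omega|\le2$. Every trajectory satisfies $z\le9$.

*Step 1: a lower bound for the cost.* Define
$$\Gamma_\varepsilon(z)=\int_0^z\min_{0\le v\le1}\bigl(2\xi-\xi v+\tfrac12\varepsilon^3v^2\bigr)\,d\xi .$$
Then $z\le\Gamma_\varepsilon'\le2z$ and $0\le\partial_\varepsilon\Gamma_\varepsilon\le\frac32\varepsilon^2z$. For $t<1$, put $Y=y/\varepsilon^2$ and $Z=z/\varepsilon^3$, so that $\Gamma_\varepsilon(z)=\varepsilon^6\Gamma_1(Z)$.

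The function $\zeta=(3\Gamma_1/4)^{2/3}$ satisfies $cZ^{4/3}\le\zeta(Z)\le Z^{4/3}$. Therefore
$$2\kappa:=\max_{Z\ge0}\bigl(Z-\zeta(Z)\bigr)$$
is positive and attained at some $H>0$. Choose $R\ge1$ with $\zeta(Z)\ge Z$ for $Z\ge R$. Choose a continuous cutoff $0\le\chi\le1$, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$. Set
$$\Omega(y,a)=\int_{-\infty}^y\bigl((3a/4)^{2/3}-\xi^2\bigr)^+d\xi,\qquad\varphi=\kappa\varepsilon^6\int_0^Y\chi+\Omega(y,\Gamma_\varepsilon(z)),$$
omitting the first term of $\varphi$ for $t\ge1$.

Since $\Omega(\infty,a)=a$, we have $0\le\Omega\le a$ and $0\le\Omega_a\le1$. Also $\dot\varepsilon^2\le C\varepsilon$. Hence, for $t<1$,
$$\varphi_y=\varepsilon^4\bigl(\kappa\chi+(\zeta-Y^2)^+\bigr),\qquad0\le\varphi_z\le\Gamma_\varepsilon',\qquad\varphi_t\ge-C\varepsilon^5-z^2 .$$
Using $\varphi_z\omega\ge-\frac12\omega^2-2z^2$ and $\zeta\le3Z/\varepsilon$, we obtain
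$$\mathcal L+\frac{d\varphi}{dt}\ge N-\kappa\varepsilon^4-C\varepsilon^5,\tag{15}$$
where
$$N=\varepsilon^4\bigl(\alpha S_1+(1-\alpha)S_0\bigr)+\Xi+\tfrac12\omega^2,$$
$$S_1=\max\{Y^2,\zeta\}-Z+\kappa(1+\chi),\qquad S_0=Z+\kappa(1-\chi),$$
$$\Xi=2zd_0-zd_1+\tfrac12\varepsilon^3d_2-d_0\Gamma_\varepsilon'(z).$$
The quantities $S_0,S_1,\Xi$ are nonnegative. Put $b=\frac14\min\{\kappa,1\}$. Outside the box $\mathcal B=\{|Y|\le R+1,\ Z\le R\}$, we have $N\ge4b\varepsilon^4$.

For $t\ge1$, the bounds $0\le\varphi_y\le z^{4/3}\le4z$ and $0\le\varphi_z\le z$ give $\mathcal L+d\varphi/dt\ge0$. At $t=2$, we have $\varphi\le z^2$. So if $(Y,Z)\in\mathcal B$ at a time $t'<1$, the remaining cost is at least
$$\int_{t'}^1(N-\kappa\varepsilon^4-C\varepsilon^5)\,dt.\tag{16}$$
The initial term $\varphi=O(\varepsilon(t')^6)$ has been absorbed using $\varepsilon(t')^6=6\int_{t'}^1\varepsilon^5|\dot\varepsilon|$.

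*Step 2: a competing control.* From a point of $\mathcal B$, lower $z$ to zero with $\alpha=d_0=1$, and then move $y$ to zero. This takes time $O(\varepsilon^2)$ and costs $O(\varepsilon^6)$.

Let $Y_0=\sqrt{\zeta(H)}$. Repeat the following cycle, with $\omega=0$ and with $\varepsilon$ evaluated at its start. Use $\alpha=0,1,0$ for times $Y_0\varepsilon^2,\ 2Y_0\varepsilon^2,\ Y_0\varepsilon^2$. At the beginning of the middle phase, raise $z$ at unit speed to $H\varepsilon^3$. At the end of that phase, lower it to zero at unit speed, using the minimizing $v$ in the definition of $\Gamma_\varepsilon$.

The relative change of $\varepsilon$ during a cycle is $O(\varepsilon)$. Since $\Gamma_1(H)=\frac43Y_0^3$, the cycle costs
$$\varepsilon^6\bigl(\tfrac23Y_0^3-2Y_0H+\Gamma_1(H)\bigr)+O(\varepsilon^7)=-4\kappa Y_0\varepsilon^6+O(\varepsilon^7).$$
It lasts $4Y_0\varepsilon^2$. The cycles accumulate at $t=1$, after which the state can rest at the origin at no cost. The total cost from $t'$ is therefore at most $\int_{t'}^1(-\kappa\varepsilon^4+C\varepsilon^5)$.

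Comparing with (16), every feasible control satisfies
$$J(u)-V\ge\int_{t'}^1(N-C_3\varepsilon^5)\,dt\tag{17}$$
whenever $(Y,Z)(t')\in\mathcal B$. Fix $\varepsilon_0$ so small that $C_3\varepsilon_0<4b$. The integrand is then positive outside $\mathcal B$. Since the initial state belongs to $\mathcal B$, going back to the last visit shows that (17) holds for every $t'<1$.

In particular, an optimal trajectory visits $\mathcal B$ at times tending to $1$, so $y(1)=z(1)=0$. On $[1,2]$, we have $\mathcal L\ge3z^2$ and zero cost is attainable. The optimal $z$ therefore vanishes there, and Assumption 3 holds.

*Step 3: the loss on a uniform grid.* Let $u$ be feasible and constant on cells of length $\tau=2/p$. Choose $t_0$ with
$$\bar\varepsilon:=\varepsilon(t_0)=\theta\tau^{2/7},$$
where $\theta>0$ is a small constant. For large $p$, we have $\tau\le\bar\varepsilon^2$, and $e^{-2}\bar\varepsilon\le\varepsilon\le\bar\varepsilon$ on $[t_0,t_0+(1-t_0)^2]$. We claim that every subinterval $W$ of length $(4R+14)\bar\varepsilon^2$ satisfies
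$$\int_WN\,dt\ge c\,\bar\varepsilon^6(\tau/\bar\varepsilon^2)^{2/3},\tag{18}$$
with $c$ independent of $\theta$. We use the facts that $S_1\ge b$ when $Z\le2b$ and that $S_0\ge b$ when $Z\ge b$.

Suppose first that $Z$ never descends from $2b$ to $b$ in $W$. Then $Z<2b$ throughout the first half, or $Z>b$ throughout the second half. On that half, $N\ge b\varepsilon^4\alpha$ or $N\ge b\varepsilon^4(1-\alpha)$, respectively.

If the integral of the relevant factor $\alpha$ or $1-\alpha$ is at least $\bar\varepsilon^2$, then (18) follows. Otherwise $y$ stays within $2\bar\varepsilon^2$ of a line of slope $\pm1$. It then spends time at least $\bar\varepsilon^2$ outside $\mathcal B$, and (18) follows again.

Suppose next that $Z$ descends from $2b$ to $b$. Choose an interval on which it does so while remaining in $[b,2b]$. If this interval meets $k$ grid cells, then
$$\int_WN\ge c\,\bar\varepsilon^4(k-2)\tau.\tag{19}$$
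Since $\varepsilon$ decreases, $\varepsilon^3(-\dot Z)^+\le d_0+|\omega|$. Since $Z\le1$ and $d_1^2\le d_0d_2$, we also have
$$\Xi\ge\tfrac12\varepsilon^3d_0(Z-d_1/d_0)^2\qquad\text{if }d_0>0.$$
Suppose that $Z$ decreases by $\delta_j>0$ on the part of the interval in the $j$th cell. The controls are constant there. If $d_0\ge|\omega|$, then
$$\int\Xi\ge c\,\bar\varepsilon^6\int(Z-d_1/d_0)^2(-\dot Z)^+dt\ge c\,\bar\varepsilon^6\delta_j^3 .$$
If $d_0<|\omega|$, the Cauchy–Schwarz inequality gives $\int\omega^2\ge c\,\bar\varepsilon^6\delta_j^2/\tau\ge c\,\bar\varepsilon^6\delta_j^3$. As $\sum\delta_j\ge b$, it follows that
$$\int_WN\ge c\,\bar\varepsilon^6k^{-2}.\tag{20}$$
Use (20) when $k\le4(\bar\varepsilon^2/\tau)^{1/3}$, and (19) otherwise. This proves (18).

There are at least $c(1-t_0)^2/\bar\varepsilon^2$ disjoint intervals $W$. Moreover, $\int_{t_0}^1\varepsilon^5\le(1-t_0)^2\bar\varepsilon^5$. Thus (17) and (18) give
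$$J(u)-V\ge(1-t_0)^2\bigl(c\theta^{8/3}-C_3\theta^5\bigr)\tau^{10/7}.$$
Choose $\theta$ so that the bracket is positive. Since $(1-t_0)^{-1}=\log(\varepsilon_0/\bar\varepsilon)\le C\log p$, the assertion follows. □

## 6. Conclusion

For the control-affine problems of Section 2, with one state constraint satisfying Assumptions 1–3, the sharp order of the cost error is $2$ with optimized knots and $10/7$ with equally spaced knots. Optimizing the switching times therefore improves the guaranteed order, and the second example of Theorem 5.4 shows this gain on a single smooth problem.

The results concern globally optimal values of the approximate problems. They do not cover terminal constraints, constraints of higher order, or several simultaneously active state constraints. In the last case, the cyclic shift in Lemma 4.5 cannot in general keep all constraints satisfied, so a different argument would be needed.
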